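# The Optimal Trade-off Between Index Size and Distance Evaluations for Dynamic Manifold Ranking-Based Image Retrieval

Claude

*Autonomous unpublished manuscript*

Manifold ranking (MR) retrieves images by diffusion on their $K$-nearest-neighbour graph. Existing index-free algorithms take this graph as given. The graph is itself an index, however, and the standard repair after one deletion can take a quadratic number of distance evaluations. In this article, we determine the cost of exact MR on a changing database of $n$ images, for fixed $K$ and a distance accessed as a black box. With an index of $B$ bits per image, where $\log^4 n\le B\le n$, the optimal amortized cost is $\Theta(n\log n/\log B)$ distance evaluations per operation. The upper bound is attained by a deterministic algorithm, *CSMR*, which maintains the exact graph for any distance whose values have $O(\log n)$ bits. In particular, for every fixed $\delta>0$, an index of $n^{1+\delta}$ bits allows $O(n)$ amortized evaluations per insertion, deletion and query. The lower bound holds for randomized algorithms on Euclidean inputs of high dimension, and uses top-$k$ queries with large $k$. We also show that if $B$ is below a small constant, then a single top-2 query needs $\Omega(n^2)$ evaluations.

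Additional Key Words and Phrases: Manifold ranking, nearest-neighbour graphs, dynamic algorithms, time-space trade-offs

## 1 INTRODUCTION

An image retrieval system maps images to feature vectors and then looks for those most similar to a query. **Manifold ranking (MR)** [11, 24] does this by linking every image to its $K$ nearest neighbours and spreading a score from the query along the links. Since real collections change constantly, Lin, Wei and Wong [13] asked for an MR method that is fast, has a guarantee on its output, and needs no bulky index that obstructs updates.

### 1.1 The Graph as an Index

The algorithms of [13] avoid the matrix factorizations of earlier methods, but they still need the $K$-NN graph. Their experiments precompute a 500-NN graph, and their update experiment leaves out the time to repair it.

An insertion is easy, since one scan compares the new image with all the others. The difficulty lies in deletions. In high dimension, one image can be the nearest neighbour of $\Omega(n)$ others. When it is deleted, all of them need a new neighbour, and this can happen at every update. Storing all distances avoids the repeated searches, but gives an index of quadratic size. We therefore study the problem with the graph included in the cost.

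*Definition 1 (Dynamic Top-k MR Search).* Maintain a database under insertions and deletions of images. Given a query image $q$ and an integer $k$, return the $k$ nodes with the highest MR scores in the exact $K$-NN graph of the database together with $q$. The $k$th and $(k+1)$th scores are assumed to differ.

### 1.2 Our Proposed Method and Its Optimality

We judge a method by three requirements.

— *Small index:* Everything retained between operations, apart from the images, is counted.

— *Output bound:* The graph is exact, and the returned set is certified.

— *Efficiency:* Updates and queries both use few distance evaluations.

Our main result gives the trade-off between the first and the third requirement, in the black-box model of Section 2.

**Theorem 1.** *Fix $K$ and the MR parameters, and let $\log^4 n\le B\le n$. With an index of $Bn$ bits, the optimal amortized number of distance evaluations per operation for dynamic top-$k$ MR search is*
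$$\Theta\!\left(\frac{n\log n}{\log B}\right).$$
*The upper bound is deterministic and holds for every $k$. The lower bound holds for randomized algorithms when $k$ is part of the query and may be linear in $n$.*

Table 1. Methods for Fixed $K$ and an Arbitrary Distance

| Method | Index size | Evaluations per operation |
|---|---|---|
| Neighbour lists with rescanning | $O(n)$ words | $O(n^2)$ |
| $t$ spare neighbours per image | $O(nt)$ words | $O(n+n^2/t)$, amortized |
| All pairwise distances | $O(n^2)$ words | $O(n)$ |
| *CSMR* (ours) | $n\log^4 n$ bits | $O(n\log n/\log\log n)$, amortized |
| *CSMR* (ours), fixed $\delta>0$ | $n^{1+\delta}$ bits | $O(n)$, amortized |

Our contributions are as follows.

— We propose *Counted Search* (*CS*), which handles deletions. Each image counts its surviving candidates instead of storing them, and finds them again in a move-to-front list shared by all images.

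— We extend *CS* to a fully dynamic algorithm, *CSMR*. To our knowledge, it is the first to maintain the exact $K$-NN graph of an arbitrary distance with $O(n)$ amortized evaluations per update and a subquadratic index.

— We prove the matching lower bound. Hence $O(n)$ evaluations per operation are possible exactly when $B=n^{\Omega(1)}$.

— We prove that with fewer than $cn$ bits of index, for a constant $c>0$, one top-2 query needs as many evaluations as building the graph, up to a constant factor.

Section 2 gives the preliminaries and Section 3 discusses related work. Sections 4 and 5 present *CS* and *CSMR*. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 PRELIMINARIES

Table 2 lists the main symbols. Logarithms are to base 2.

Table 2. Main Symbols

| Symbol | Description |
|---|---|
| $n$, $B$ | Number of images, and index bits per image |
| $K$, $k$ | Neighbours per image, and size of the answer |
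| $d(p,c)$ | Distance between images $p$ and $c$ |
| $key_p(c)$ | The pair $(d(p,c),\text{identifier of }c)$, ordered lexicographically |
| $gap_k$ | Difference between the $k$th and $(k+1)$th largest scores |

We treat $key_p(p)$ as larger than all other keys. The *list* of $p$ consists of the $K$ images $c$ with the smallest $key_p(c)$. The $K$-NN graph joins two images if either is in the list of the other. An edge has weight $A_{uv}=\exp(-d(u,v)^2/2\sigma^2)$. Let $\mathbf C$ be the diagonal matrix of row sums of $\mathbf A$, and let $\mathbf W=\mathbf C^{-1/2}\mathbf A\mathbf C^{-1/2}$. For $\alpha\in(0,1)$, the MR scores are
$$\mathbf x_q^*=(1-\alpha)\sum_{t\ge0}\alpha^t\mathbf W^t\mathbf e_q. \tag{1}$$
The symmetric matrix $\mathbf W$ equals $\mathbf C^{-1/2}(\mathbf A\mathbf C^{-1})\mathbf C^{1/2}$, and $\mathbf A\mathbf C^{-1}$ is column stochastic. Therefore
$$\|\mathbf W\|_2\le1\qquad\text{and}\qquad x_q^*(v)\le\sqrt{C_{qq}/C_{vv}}. \tag{2}$$

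**Model.** An algorithm learns about images only by evaluating $d$. An image remains available until its deletion has been processed. The *index* is all memory retained between operations. For the upper bound, a distance value or an identifier fits in a word of $O(\log n)$ bits, and arithmetic on scores has unit cost. The triangle inequality is not assumed. Amortized upper bounds refer to sequences that start from a database of constant size.

The lower bounds allow free preprocessing, free random bits, and unlimited computation and working memory within an operation. They require each answer to be correct with probability at least $2/3$. They do not cover algorithms that read the coordinates of feature vectors.

## 3 RELATED WORK

**Manifold Ranking-Based Image Retrieval.** MR was introduced by Zhou et al. [24] and applied to images by He et al. [11]. *Mogul* [10] accelerates queries by factorizing a matrix. *MCMR* and *MCMR+* [13] use random walks and local push instead. Recent work studies local algorithms and lower bounds for PageRank and diagonally dominant systems [3, 12]. These query algorithms all start from a given graph or matrix.

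**Dynamic Nearest-Neighbour Graphs.** Efficient structures are known in the plane [20] and for bounded expansion constant [4]. For high dimension there are exact incremental joins [22] and approximate online constructions [23], whose efficiency is established experimentally. Reverse-neighbour queries are known to be expensive in practice [9, 21]. Our upper bound needs no geometric assumption.

**Dynamic Closest Pairs.** The closest earlier work in our model maintains only the closest pair. Eppstein [8] obtained $O(n\log^2 n)$ amortized time in linear space. He noted that the heuristic of maintaining every nearest neighbour can take quadratic time per update. Chan [7] reached $O(n)$ amortized time for the closest pair in linear space. Our lower bound shows that the analogue of Chan's result for all nearest neighbours is false.

**Techniques.** We use the move-to-front analysis of Sleator and Tarjan [19] and the logarithmic method of Bentley and Saxe [2]. Lazy splitting by rank appears in selection and incremental sorting [14, 15]. Setting popular points aside is related to Chan's pruning of conflict lists [6]. Upper bounds of the form $n\log n/\log B$ occur for offline stack algorithms [1], whereas our deletion order is unknown. Our lower bounds borrow the union bound over memory states from Borodin and Cook [5], and the summation over time scales from Pătraşcu and Demaine [16]. They also use Razborov's lemma on set disjointness [17].

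## 4 FIRST ALGORITHM: CS

Every image plays two roles. As a *row* it looks for neighbours, and as a *column* it is a candidate neighbour. A *block* starts with $b\ge1$ columns, which can only be deleted. A column is *alive* until it is deleted. Rows may attach to the block and detach from it, and at most $N\ge b$ rows attach in total. For each attached row $p$, *CS* maintains the $K$ alive columns with the smallest keys, or all alive columns if fewer remain.

Let $s\ge2$ be an integer, and put
$$L=\lceil\log_sN\rceil,\qquad \kappa=K(L+1),\qquad \theta=\lceil\kappa KN/b\rceil.$$

### 4.1 Overview

A row divides its keys into intervals, called *bands*, and stores how many alive columns each band contains. When it needs the members of a band, it scans a shared list of columns. The count tells it when it has found them all. It then moves the last column found to the front of the list.

Suppose that $K=1$ and that the list happened to be in order of future deletion. A row leaves a band only when all its members have been deleted. Each scan would then be no longer than the number of deletions for which the band is in use. Move-to-front loses only a factor of two against this unknown order, apart from an additive term.

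This argument does not pay for columns that are never deleted. To limit their cost, we keep the shared list short by admitting only popular columns.

### 4.2 The Guard Step

Every column starts *cold* with no votes. It becomes permanently *hot* when it receives its $\theta$th vote. The shared list $H$ contains the alive hot columns.

Row $p$ holds a set $G_p$ of at most $K$ *guards*. A guard is cold when chosen, receives one vote from $p$, and remains a guard until it is deleted. The life of a row is divided into *phases*. A phase begins when the row attaches or loses a guard.

If $|G_p|=K$, the *pool* of the phase consists of the alive non-guards whose keys are below the largest guard key. Otherwise it consists of all alive non-guards.

### 4.3 The Search Step

The smallest alive pool columns are stored in a buffer $F_p$ of size at most $K$. The others are covered by disjoint bands. These are kept on a stack in key order, with the smallest on top. A band stores its key interval, its depth and its count. Its *members* are the alive non-guards with keys in the interval.

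### 4.4 Implementation Details of CS

Algorithm 1 gives the three procedures. A row attaches by calling NewPhase with $G_p=\emptyset$. It detaches by discarding its state, without withdrawing its votes.

ALGORITHM 1: CS

```
NewPhase(p)
 1: evaluate key_p(c) for every alive column c;
 2: while |G_p| < K and some alive cold column is outside G_p do
 3:     add the one with the smallest key to G_p and give it a vote;
 4:     if it has θ votes, make it hot and put it at the front of H;
 5: empty F_p and the stack;
 6: if the pool is nonempty, push it as one band of depth 0;
 7: Refill(p);

Refill(p)
 8: while |F_p| < K and the stack is nonempty do
 9:     pop the top band, with count z and depth j;
10:     if z > 0 then
11:         scan H from the front until all z members are found;
12:         move the last member found to the front of H;
13:         if z = 1, add the member to F_p;
14:         else sort the members, split them into min(s,z) bands of
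                 depth j+1 and size at most ⌈z/s⌉, and push these;

Delete(c)
15: remove c from the block and from H;
16: for each attached row p do
17:     if c is in G_p, remove it from G_p and call NewPhase(p);
18:     else evaluate key_p(c); if c was in the pool, remove it from F_p
             or decrement the count of its band; call Refill(p);
```

### 4.5 Theoretical Analysis

We first prove correctness and then bound the number of evaluations.

**Lemma 1.** *Every scan in Line 11 finds all members of its band. After each operation, $G_p\cup F_p$ contains the $K$ smallest alive columns of each attached row $p$, or all alive columns if fewer remain. Moreover, $|H|\le b/\kappa$ at all times.*

Proof. The set of alive cold columns outside $G_p$ only shrinks, and each new guard is its minimum. Hence every column in this set has a larger key than every guard. If the loop in Line 2 ends with fewer than $K$ guards, the set is empty. In both cases all pool columns are hot, so they lie in $H$ while alive. Line 18 keeps the counts exact, which proves the first claim.

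An alive column that is neither a guard nor in the pool has $K$ smaller guards. Bands are popped in key order, so Refill ends with $F_p$ holding the $K$ smallest alive pool columns, or all of them. This proves the second claim.

Each row, attached or not, has voted for at most $K$ alive columns. Thus $|H|\le KN/\theta\le b/\kappa$. □

We call an execution of Lines 11 and 12 a *request* for the column that is moved. A request is *pending* until that column is deleted or the phase ends. A phase also ends when its row detaches or the block is discarded.

**Lemma 2.** *Each row has at most $\kappa$ pending requests, and its stack holds at most $sL+1$ bands.*

Proof. A band of depth $j$ has at most $\lceil N/s^j\rceil$ members, so depths lie in $\{0,\dots,L\}$. The bands of a given positive depth on the stack have the same parent. This bounds the size of the stack.

Fix a phase and a depth $j$. Its bands of depth $j$ are disjoint, so their requests concern distinct columns. When one of these bands is popped, all descendants of the earlier ones have already been popped. The alive members of the earlier bands therefore lie in $F_p$, which at that moment has fewer than $K$ elements. Including the new request, at most $K$ requests of depth $j$ are pending. Summing over the depths gives $\kappa$. □

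**Theorem 2.** *If $\Delta$ columns are deleted during the life of a block, CS makes at most $4Nb+9\kappa KN\Delta$ distance evaluations.*

Proof. A column has at most $\theta$ votes, so its deletion starts at most $\theta$ phases. Since $\theta\le2\kappa KN/b$, the total number $P$ of phases satisfies
$$bP\le b(N+\theta\Delta)\le Nb+2\kappa KN\Delta. \tag{3}$$
Line 1 costs at most $bP$ evaluations in total, and Line 18 at most $N\Delta$. It remains to bound the scans.

For the analysis, order the columns by deletion time, with the undeleted ones last in any fixed order. Write $\prec$ for this order. Let $\Phi$ be the number of pairs whose order in $H$ disagrees with $\prec$. Initially $\Phi=0$. Line 4 increases $\Phi$ by at most $b^2$ in total, and deletions do not increase it.

Consider a request for a column $c$ at position $x$ of $H$. Let $y$ be the number of columns $c'\prec c$ ahead of it. The scan costs at most $x$ evaluations. The move changes $\Phi$ by $y-(x-1-y)=2y+1-x$. Since $\Phi\ge0$, summing over all requests gives
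$$\sum x\le b^2+2\sum(y+1). \tag{4}$$

Suppose first that $c$ is deleted while the request is pending. The $y$ columns are alive at the time of the request and are deleted before $c$. Hence the request is pending immediately before each of at least $y+1$ deletions. By Lemma 2, at most $\kappa N$ requests are pending at any time. These requests contribute at most $\kappa N\Delta$ to $\sum(y+1)$.

Every other request is still pending at the end of its phase. There are at most $\kappa$ such requests per phase. Each has $y+1\le|H|\le b/\kappa$ by Lemma 1, so together they contribute at most $bP$.

By (4), the total number of evaluations is at most $3bP+b^2+(2\kappa+1)N\Delta$. The theorem follows from (3) and $b\le N$. □

The algorithm is deterministic, and $\prec$ is used only in the proof. The bound therefore holds even when the deletions are chosen adaptively.

## 5 FULLY DYNAMIC TOP-K SEARCH ALGORITHM: CSMR

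### 5.1 Updates

*CSMR* works in epochs. An epoch that starts with $n_0$ images lasts for $\lceil n_0/2\rceil$ updates. It uses $N=2n_0$ and a parameter $s$ with $2\le s\le N$. At its start, all images are placed in one initial block. Throughout the epoch, every image is a column of exactly one block and is attached as a row to every block.

ALGORITHM 2: Updates in CSMR

```
Insert(p)
 1: attach row p to every block;
 2: create a block of rank 0 with the single column p, and attach all rows;
 3: while there are s blocks of the same rank j do
 4:     replace them by a new block of rank j+1 on their alive columns,
        and attach all rows;

Remove(p)
 5: detach row p from every block;
 6: call Delete(p) in the block that contains column p;
```

The initial block has no rank and is not merged. Each row keeps its guards and buffer entries from all blocks, with their keys, in one balanced search tree.

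### 5.2 Queries

For a query $q$ outside the database, *CSMR* evaluates $d(q,p)$ for every $p$. The $K$ smallest keys give the list of $q$. In a temporary copy of the other lists, $q$ replaces the last entry of $p$ whenever it has a smaller key. A query inside the database needs no evaluation.

The algorithm then iterates $\mathbf x^{(T+1)}=\alpha\mathbf W\mathbf x^{(T)}+(1-\alpha)\mathbf e_q$ from $\mathbf x^{(0)}=\mathbf 0$, as in [24]. It stops when the $k$th and $(k+1)$th largest entries of $\mathbf x^{(T)}$ differ by more than $2\alpha^T$.

### 5.3 Correctness and Complexity Analysis

**Theorem 3.** *Fix $K$, and let $L=\lceil\log_sN\rceil$. CSMR maintains the exact $K$-NN lists in $O(ns^2L^2)$ words. An update takes $O(nL)$ amortized distance evaluations and $O(nL\log n)$ amortized additional time. A query with $gap_k>0$ returns the exact top-$k$ set using at most $n$ evaluations and*
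$$O\!\left(\frac{n}{1-\alpha}\log\frac{4}{gap_k}\right)$$
*additional time.*

Proof. The blocks partition the columns. By Lemma 1, the first $K$ entries in the tree of a row form its exact list.

A block of rank $j$ accounts for $s^j$ insertions, so ranks are at most $L$. There are thus $O(sL)$ blocks at any time. By Lemma 2, a row uses $O(sL)$ words per block, which gives the space bound.

Each inserted column belongs to at most $L+1$ blocks during the epoch. Over all blocks of the epoch we therefore have $\sum b=O(n_0L)$ and $\sum\Delta\le n_0$. At most $N$ rows attach to any block. By Theorem 2, the epoch takes $O(K^2Ln_0^2)$ evaluations, including the construction of its initial block. We charge these to the $\Theta(n_0)$ updates of the preceding epoch.

Sorting, binary search in a stack and tree operations cost $O(\log n)$ per evaluation. Discarding any state is charged to its creation. The remaining overhead is $O(nL)$ per update.

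By (1) and (2), $\|\mathbf x^{(T)}-\mathbf x_q^*\|_\infty\le\alpha^T$. The stopping rule therefore certifies the answer, and it is met once $4\alpha^T<gap_k$. Each iteration takes $O(n)$ time, including the selection of the two entries. □

For the upper bound in Theorem 1, take $s=\lceil B^{1/8}\rceil$ at the start of each epoch. Then $L=O(\log n/\log B)$. The index has
$$O\!\left(nB^{1/4}\,\frac{\log^3 n}{\log^2B}\right)$$
bits. Since $\log^3n\le B^{3/4}$, this is at most $Bn$ for large $n$.

## 6 LOWER BOUNDS

Throughout this section, $K$, $\alpha$ and $\sigma$ are fixed, $n$ is large, and $m=\lfloor n/4\rfloor$.

### 6.1 From Matrices to Images

Let $M\in(0,1)^{m\times m'}$ with $m'\le m$. We build a database of $n$ images. It contains *rows* $a_1,\dots,a_m$ and a *core*. The core consists of *sites* $b_1,\dots,b_{m'}$, of $K-1$ *anchors*, and of *fillers*. Only sites will be deleted.

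A query image $q$ is described by a vector $z\in(0,1)^m$ such that $z_i\ne M_{ic}$ for all $i$ and $c$. For a pair of images that are not both in the core, define

— $g=0$ for row–anchor and query–core pairs;

— $g=M_{ic}$ for $(a_i,b_c)$, and $g=z_i$ for $(a_i,q)$;

— $g=1$ for row–filler pairs, and $g=2$ for all remaining pairs.

Set $d^2=D^2$ within the core, and $d^2=D^2+2\sigma^2\ln(2^{g/2}/\omega)$ otherwise. Here $\omega\in(0,1)$ is small and $D$ is large. Our instances have $O(n)$ queries and $O(n)$ distinct distances, so a distance can be encoded in $O(\log n)$ bits.

**Lemma 3.** *The values $\omega$ and $D$ can be chosen, independently of $M$ and $z$, so that $d$ is Euclidean and the following holds. Let*
$$R=\{a_i: z_i<M_{ic}\text{ for every alive site }b_c\},\qquad \gamma=\frac{\alpha(1-\alpha)}{2\sqrt{K(K+|R|)}}.$$
*Every node of $\{q\}\cup R$ has score at least $\gamma$, and every other node has score at most $\gamma/2$.*

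Proof. Write $d(u,v)^2=D^2+\psi_{uv}$ for $u\ne v$, and put $\psi_{uu}=0$. If $\sum_u\xi_u=0$, then
$$\sum_{u,v}\xi_u\xi_vd(u,v)^2=-D^2\|\xi\|^2+\xi^{\top}\psi\,\xi,$$
which is nonpositive for large $D$. This is Schoenberg's criterion for $d$ to be Euclidean [18].

There are more than $K$ fillers, so the core images and $q$ choose all their neighbours in the core. A row chooses the $K-1$ anchors and one more image. That image is $q$ if the row is in $R$, and a core image otherwise.

Scaling all weights does not change $\mathbf W$. We may therefore take the core edges to have weight 1 and all other edges to have weights in $[\omega/2,\omega]$. Then $C_{qq}\le(K+|R|)\omega\le n\omega$, and $C_{aa}\le K\omega$ for each row $a$. The terms $t=0$ and $t=1$ of (1) give the lower bounds on the scores.

By (2), each core image has score at most $\sqrt{n\omega}$. A row outside $R$ has $K$ neighbours, all in the core, and the entries of $\mathbf W$ are at most 1. Its score is thus at most $K\sqrt{n\omega}$. It suffices to choose $\omega$ with $K\sqrt{n\omega}\le\alpha(1-\alpha)/(4\sqrt{Kn})$. □

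Thus a query with $k=|R|+1$ must return $\{q\}\cup R$.

### 6.2 The Matching Lower Bound

**Theorem 4.** *Let $\log n\le B\le n$. For every algorithm with an index of $Bn$ bits, there are a Euclidean database of $n$ images and a sequence of $\Theta(n)$ deletions and top-$k$ queries, with $k\le n/4+1$, on which it makes $\Omega(n^2\log n/\log B)$ evaluations in expectation.*

Proof. Suppose first that $B>n^{1/4}$. Let every entry of $M$ be $3/4$, and ask $n$ independent queries. Each has $z_i=1/2$ for one random $i$ and $z_i=7/8$ elsewhere. Finding $i$ takes $\Omega(n)$ evaluations per query, whatever the index. This proves the claim in this case.

*The instance.* Now let $B\le n^{1/4}$. Put $w=\lceil10^4B\log n\rceil$ and $\ell_j=2w^j$. Let $J$ be the largest integer with $\ell_J\le m$. Then $1\le J\le\log n$ and $J=\Omega(\log n/\log B)$. Set $m'=\ell_J\lfloor m/\ell_J\rfloor\ge m/2$ and $\rho=1/(8J)$.

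An *interval of scale $j$* is a set of site indices $I=(u,u+\ell_j]\subseteq(0,m']$, where $\ell_j$ divides $u$. Independently for each row $i$ and each interval $I$ of scale $0\le j<J$, create a *needle* with probability $\rho$. Its position is uniform in the second half of $I$, and its value is $u$. Let $M_{ic}$ be the minimum of $c$ and the values of all needles of row $i$ at position $c$.

At each time $t=0,\dots,m'-1$, ask a query with all $z_i=t+1/2$ and $k=|R|+1$. Then delete site $t+1$. A common increasing affine map places all entries of $M$ and $z$ in $(0,1)$.

Row $i$ is outside $R$ at time $t$ exactly when it has a needle with value at most $t$ and position greater than $t$. Such a needle belongs to one of the $J$ intervals of scale less than $J$ that contain $t+1$. In particular, a needle of row $i$ in $I=(u,u+\ell_j]$ excludes that row from $R$ at time $u$. We call the query at time $u$ the *query of $I$*.

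*Early evaluations.* Fix $j<J$ and an interval $(u_0,u_0+\ell_{j+1}]$ of scale $j+1$, which we call a *window*. It consists of $w$ intervals of scale $j$. For one such interval $I$, an evaluation of $(a_i,b_c)$ is *early for $I$* if $c$ is in the second half of $I$ and the evaluation occurs between the start of time $u_0$ and the end of the query of $I$.

An early evaluation at time $t$ satisfies $w^j<c-t\le2w^{j+1}$. Hence any evaluation is early for at most two intervals over all scales.

Call row $i$ *unresolved* for $I$ if all of the following hold:

— it has no needle in an interval of another scale that contains $u+1$;

— its early evaluations cover fewer than half of the $\ell_j/2$ possible positions;

— none of them was at the position of its needle for $I$, if there is one.

Call $I$ *lucky* if at least $m/2$ rows are unresolved and the query of $I$ nevertheless returns $\{q\}\cup R$.

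*Few intervals are lucky.* Fix the random bits of the algorithm, and all needles except those of scale $j$ in the window. Also fix an arbitrary index content for the start of the window, and an arbitrary sequence of values of $k$. With these choices, the run through the window is a deterministic procedure that examines the remaining needles only through evaluations.

For each evaluated entry, reveal whether one of these needles is there. This determines the answer to the evaluation. Conditioned on everything revealed up to the end of the query of $I$, the needles of different rows for $I$ remain independent. Suppose that a fraction $f<1/2$ of the positions of an unresolved row has been examined. Its needle then exists with probability
$$\frac{\rho(1-f)}{1-\rho f}\in[\rho/2,\rho].$$
The row belongs to $R$ exactly when this needle does not exist. The conditional probability that $I$ is lucky is therefore at most $(1-\rho/2)^{m/2}\le e^{-\rho m/4}$.

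After the query of $I$, reveal all needles for $I$ as well. This determines whether $I$ was lucky and says nothing about the later intervals. By successive conditioning, any given $\lceil w/4\rceil$ intervals are all lucky with probability at most
$$e^{-\rho mw/16}\le e^{-15Bn},$$
where we used $m\ge n/5$ and $\rho\ge1/(8\log n)$.

There are $2^{Bn}$ index contents, at most $(m+1)^m\le2^{Bn}$ sequences of values of $k$, and at most $2^w\le2^{Bn}$ sets of intervals. A union bound covers the actual run, in which the index and the values of $k$ depend on the needles. With probability at least $1-e^{-n}$, fewer than $w/4$ intervals of the window are lucky.

*Summing over the scales.* A row has a needle in some interval containing $u+1$ with probability at most $\rho J=1/8$. By the Chernoff bound, at most $m/4$ rows do so, except with probability $e^{-\Omega(m)}$. If $I$ has fewer than $m\ell_j/16$ early evaluations, then fewer than $m/4$ rows have had half of their positions examined. When both statements hold, at least $m/2$ rows are unresolved. The interval is then either lucky or answered incorrectly.

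Each query is answered correctly with probability at least $2/3$. So the expected number of intervals in the window with at least $m\ell_j/16$ early evaluations is at least $(2/3-1/4-o(1))w\ge w/3$. Each scale thus contributes at least
$$\frac13\cdot\frac{m'}{\ell_j}\cdot\frac{m\ell_j}{16}=\frac{mm'}{48}$$
early evaluations in expectation. No evaluation is counted more than twice, so the expected total is at least $Jmm'/96$. Some fixed choice of needles attains this bound. □

Building the database first adds only $n$ operations. Together with Section 5.3, this proves Theorem 1.

For $B\le n^{1/4}$, the proof counts only row–site evaluations, and the query procedure of Section 5.2 makes none. The same lower bound therefore holds for maintaining the $K$-NN lists with their distances, even under deletions alone.

### 6.3 The Cost of Being Index-Free

Finally, we consider one query with $k=2$ on a static database. On our instances, it asks for the single best image other than $q$. A *rectangle* is a set of pairs of the form $\mathcal U\times\mathcal V$.

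**Lemma 4 (Razborov [17]).** *There is a constant $c_0\in(0,1)$ such that, for all large $m$, there are distributions $\mu_0$ and $\mu_1$ on pairs $(U,V)$ of subsets of $\{1,\dots,m\}$ with the following properties. The distribution $\mu_i$ is supported on pairs with $|U\cap V|=i$, and every rectangle $\mathcal R$ satisfies*
$$\mu_1(\mathcal R)\ge c_0\,\mu_0(\mathcal R)-2^{-c_0m}.$$

The lemma is proved in [17] for $m\equiv3\pmod 4$. The other cases follow by ignoring up to three elements.

**Theorem 5.** *There is a constant $c>0$ such that every algorithm with an index of at most $cn$ bits needs more than $cn^2$ evaluations in the worst case for a top-2 query outside the database. This holds even for Euclidean inputs with $gap_2\ge\alpha(1-\alpha)/(4K+4)$.*

Proof. Take $m'=m$, and choose positions $\pi_1,\dots,\pi_m$ independently and uniformly from $\{1,\dots,m\}$. Given $(U,V)$, put $M_{i,\pi_i}=1/4$ for $i\notin U$, and let all other entries be $3/4$. Put $z_i=1/2$ for $i\in V$ and $z_i=7/8$ otherwise. Then $R=\{a_i:i\in U\cap V\}$. If $|U\cap V|=1$, Lemma 3 gives the stated gap, and the answer contains the row of the common element.

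Suppose that an algorithm uses at most $cn$ bits and $cn^2$ evaluations. Run $r$ independent copies of it, where $r$ is a constant with $3^{-r}\le c_0/4$. Stop any copy that would exceed $cn^2$ evaluations. Let $\beta>0$ be a small constant and $h=\lceil\beta m\rceil$. For small enough $c$, the combined index has at most $h$ bits, and the copies make at most $T=\lfloor hm/(4e)\rfloor$ evaluations.

We define a test that knows $V$, $\pi$, the random bits and the combined index. It simulates the copies. When $(a_i,b_{\pi_i})$ is evaluated for the first time, which we call a *hit*, it looks up whether $i\in U$. No other information about $U$ is needed for the simulation. The test aborts at the $h$th hit. Otherwise it also looks up the at most $2r$ returned rows, and it *accepts* if none of their indices lies in $U\cap V$.

To bound the probability of aborting, fix $U$, $V$, the random bits and an arbitrary index content. A vector $\pi$ that causes an abort can be recovered from the times of the $h$ hits and the other $m-h$ positions, by replaying the simulation. The probability of such a $\pi$ is at most
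$$\binom Th m^{-h}\le\left(\frac{eT}{hm}\right)^h\le4^{-h}.$$
A union bound over the $2^h$ index contents shows that the actual test aborts with probability at most $2^{-h}$.

The test therefore accepts with probability at least $1-2^{-h}$ under $\mu_0$, and at most $c_0/4$ under $\mu_1$. By averaging, we can fix $\pi$ and the random bits so that the set $\mathcal A$ of accepted pairs satisfies
$$\mu_1(\mathcal A)-c_0\,\mu_0(\mathcal A)\le-c_0/2. \tag{5}$$

Label each accepted pair by its index content, the set of positions looked up, and the bits found there. The index content depends only on $U$. Given the label, the run depends only on $V$. Hence the pairs with a given label form a rectangle, and these rectangles partition $\mathcal A$. For small enough $\beta$, their number is at most
$$2^h\sum_{i\le h+2r}\binom mi2^i\le2^{c_0m/2}.$$
Summing Lemma 4 over them gives $\mu_1(\mathcal A)-c_0\mu_0(\mathcal A)\ge-2^{-c_0m/2}$. This contradicts (5) for large $m$. □

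Theorem 5 is tight up to the constant, since $O(n^2)$ evaluations build the graph with no index at all.

## 7 CONCLUSION

For fixed $K$ and a black-box distance, exact dynamic top-$k$ MR search costs $\Theta(n\log n/\log B)$ amortized distance evaluations with $B$ bits per image, whenever $\log^4n\le B\le n$. An index of $n^{1+\delta}$ bits brings this cost down to a constant number of linear scans, while an index of $o(n)$ bits forces quadratic queries. Our results are theoretical, and the update bound is amortized. It remains open whether the trade-off can be attained in the worst case for each update, and whether its lower bound holds when $k$ is constant.
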